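# The Price of Stationarity for the Deep Image Prior with Nearest-Neighbor Upsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Gadelha, Maji and Sheldon proposed stationary Gaussian processes (GPs) as a model of the deep image prior. Upsampling is known to break exact stationarity. We show that it can also rule out approximate stationarity, and we determine the cost.

We study the infinite-width limit of decoders with white-noise input, $J$ stages of nearest-neighbor upsampling, i.i.d. filters of odd size at least three, and no skip connections. Images have $n=4^J$ pixels. For bias-free ReLU networks we find the exact exponent of the error in denoising a sample of the limit, both for the true posterior mean and for the best stationary GP. The latter is worse by a small positive power of $n$. With $3\times3$ filters, the posterior variance at the center of a large enough fixed hole varies with position by a factor $n^{0.5206\ldots+o(1)}$. For holes of a suitable growing size, the normalized variance tends to zero at half of the positions and to one at the other half. The proofs represent the kernel by a branching random partition of the image.

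## 1. Introduction

A convolutional network with random weights is a useful prior for images even without training [21]. Cheng et al. [4] gave this observation a Bayesian form: as the number of channels grows, a random network on a stationary input approaches a stationary GP. Their argument covers convolutions, non-linearities and downsampling, and they note that upsampling is covered when its filter is band limited. Practical networks use short upsampling filters. For these, [4] treats the prior as approximately stationary and supports this view with experiments on a network with two upsampling layers.

We ask whether the theorem can be extended in this approximate sense. For deep decoders with nearest-neighbor upsampling, odd filters and no skip connections, it cannot.

- **Denoising (Theorem 1).** For the ReLU, the Bayes error on a randomly placed window of $n$ pixels is $n^{q_{\rm dip}-1+o(1)}$. The best stationary GP has error $n^{q_{\rm stat}-1+o(1)}$. We give formulas for both exponents and prove $q_{\rm dip}<q_{\rm stat}<4/7$.
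- **Small holes (Theorem 2).** For the ReLU and $3\times3$ filters, every stationary GP misreports the inpainting variance somewhere by a factor of at least $n^{0.26}$, once $n$ is large.
- **Large holes (Theorem 3).** For white-noise input and a class of non-linearities that includes the ReLU and erf, the normalized inpainting variance at a suitable hole size is asymptotically a fair coin determined by position. A stationary GP then has mean absolute error at least $1/2-o(1)$, so it does no better than always answering $1/2$.

Throughout, the width goes to infinity first, and errors are measured under the limiting GP itself. For other finite upsampling filters we prove a weaker obstruction (Proposition 1).

## 2. Related work

**Image priors.** The deep image prior is due to Ulyanov et al. [21], and our starting point is its GP description in [4]. GP limits of convolutional networks are derived in [9, 16], and the ReLU kernel in [5]. Heckel and Soltanolkotabi [10] prove denoising guarantees for two-layer generators, whose kernels are diagonal in the Fourier basis. Theorem 1 shows that translation-invariant kernels can give the wrong rate for deep decoders.

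**Upsampling and stationarity.** The closest result is that of Lu et al. [15], who show that nearest-neighbor and bilinear upsampling turn stationary processes into cyclostationary ones. This identifies the symmetry that survives, but gives no lower bound on the distance from stationarity. Odena et al. [17] trace checkerboard artifacts to filter sizes that are not divisible by the stride. They recommend nearest-neighbor upsampling followed by a convolution, which is the design studied here. Jacot et al. [12] analyze checkerboard patterns in tangent kernels and the effect of normalization. We know of no earlier lower bound on the statistical cost of replacing a decoder's kernel by a stationary one.

**Deep networks and random partitions.** Daniely et al. [6] sample compositional kernels recursively, and Liang and Tran-Bach [14] identify them with generating functions of branching processes. Kernels given by randomly shifted grids and other random partitions appear in [19, 7]. Lemma 1 combines these two ideas.

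**Stern's sequence and singular measures.** Our cut probabilities are periodized binary partition functions, whose behavior depends on the parity of the number of digits [20, 18]. For three digits they form Stern's diatomic sequence. Its limiting measure is singular [1], and its logarithm obeys a central limit theorem [3]. We prove the facts we need for all odd sizes, using Erdős's antichain argument [8] for anti-concentration. The fixed-point formula for $q_{\rm dip}$ is analogous to the one for the spectral dimension of Kreĭn–Feller operators [13].

## 3. Limiting GP for Convolutional Decoders

### 3.1. Limiting kernel for nearest-neighbor upsampling

Signals live on $\mathbb Z^2$, so there are no boundary effects. Fix an odd filter size $d=2a+1\ge3$ and a non-constant Lipschitz non-linearity $h$. A stage with $H$ channels applies $h$, upsamples by two, and convolves:
$$z^{j+1}_i(t)=b_i+\sum_{k=1}^H\ \sum_{\tau\in\{-a,\dots,a\}^2}W_{ik\tau}\,h\big(z^j_k(\lfloor (t+\tau)/2\rfloor)\big).$$
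The parameters of all stages are independent, with $W_{ik\tau}\sim N(0,\sigma_w^2/(d^2H))$, $\sigma_w>0$, and $b_i\sim N(0,\sigma_b^2)$.

For standard Gaussians $G,G'$ with correlation $\rho$, put
$$\kappa(\rho)=\sigma_b^2+\sigma_w^2\,\mathbb E[h(G)h(G')].$$
We normalize so that $\kappa(1)=1$. By the Hermite expansion of $h$, $\kappa(\rho)=\sum_kp_k\rho^k$ for a probability distribution $(p_k)$. Write
$$g(e)=1-\kappa(1-e),\qquad \chi=\kappa'(1),$$
and let $g^k$ be the $k$-th iterate of $g$. The *ReLU network* has $h(x)=\max(x,0)$, $\sigma_b=0$ and $\sigma_w^2=2$. For it $\kappa'(\rho)=1-\arccos(\rho)/\pi$ by [5], so $\chi=1$.

The input channels are independent centered GPs with kernel $K_0(s,t)=1-\beta\,\mathbf 1[s\ne t]$, where $0<\beta\le1$. White noise has $\beta=1$. An encoder that applies $L$ layers of non-linearity, convolution and decimation to white noise has $\beta=g^L(1)$ in the limit.

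As $H\to\infty$, the standard recursion [4, 9, 16] gives
$$K_{j+1}(s,t)=\mathbb E_\tau\,\kappa\Big(K_j\big(\lfloor (s+\tau)/2\rfloor,\lfloor (t+\tau)/2\rfloor\big)\Big),\tag{1}$$
with $\tau$ uniform on $\{-a,\dots,a\}^2$. Our object of study is $z\sim GP(0,K_J)$. Put $N=2^J$ and $n=N^2$. The law of $z$ is invariant under shifts by $N\mathbb Z^2$.

### 3.2. The kernel as a random partition

On each axis, *edge* $x\in\mathbb Z$ lies between pixels $x-1$ and $x$. Two sets of edges $X,Y$, one for each axis, cut the plane into rectangular *cells*. We define random sets $(X_j,Y_j)$ recursively.

- With probability $\beta$ let $X_0=Y_0=\mathbb Z$. Otherwise let both be empty.
- Independently draw $\xi\sim(p_k)$, a uniform offset $\tau$, and copies $(X^{(i)},Y^{(i)})$ of $(X_j,Y_j)$. Set
$$X_{j+1}=2\bigcup_{i\le\xi}X^{(i)}-\tau_1,\qquad Y_{j+1}=2\bigcup_{i\le\xi}Y^{(i)}-\tau_2 .$$

**Lemma 1.** *$K_j(s,t)$ is the probability that $s$ and $t$ lie in the same cell of $(X_j,Y_j)$. Hence, for finitely supported $f$,*
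$$f^{\top}K_jf=\mathbb E\sum_{\text{cells }Q}\Big(\sum_{t\in Q}f(t)\Big)^2.\tag{2}$$

*Proof.* The case $j=0$ is clear. The edge $2v-\tau_1$ separates $s_1$ from $t_1$ exactly when $v$ separates $\lfloor(s_1+\tau_1)/2\rfloor$ from $\lfloor(t_1+\tau_1)/2\rfloor$. So $s$ and $t$ share a cell exactly when $\lfloor(s+\tau)/2\rfloor$ and $\lfloor(t+\tau)/2\rfloor$ share a cell in all $\xi$ copies. Averaging over $\xi$ and $\tau$ gives (1). ∎

Unrolling the recursion gives a branching tree with its root at level $J$. Call a node at level $0$ an *active leaf* if its sets are nonempty. The number $Z$ of active leaves satisfies
$$\mathbb EZ=\beta\chi^J,\qquad \beta_J:=\mathbb P(Z>0)=g^J(\beta).$$
Distant pixels have covariance $1-\beta_J$. Thus $\beta_J$ is the variance of a pixel after the random global brightness is removed.

Let $S_j=\sum_{i<j}2^i\tau^{(i)}$, with independent digits uniform on $\{-a,\dots,a\}$. Each active leaf contributes to $X_J$ a set distributed as $2^J\mathbb Z-S_J$. The *weights* $m_j(x)=\mathbb P(x\in2^j\mathbb Z-S_j)$ have period $2^j$, sum to one over a period, and satisfy
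$$m_0\equiv1,\qquad m_{j+1}(x)=\frac1d\sum_{v:\,|2v-x|\le a}m_j(v).\tag{3}$$
We measure how uneven they are by
$$M_j(\alpha)=\sum_{v\bmod 2^j}m_j(v)^\alpha,\qquad \psi(\alpha)=\lim_{j\to\infty}\frac{\log_2M_j(\alpha)}j,\qquad 0\le\alpha\le1 .$$

**Lemma 2.** *The limit exists. The function $\psi$ is continuous and non-increasing, with $\psi(0)=1$ and $\psi(1)=0$. For $0<\gamma\le1$ and $0<q<1$,*
$$\psi(\gamma q)<q\,\psi(\gamma)+1-q.\tag{4}$$

This lemma and all later results are proved in the Appendix.

### 3.3. Beyond nearest neighbors

**Other upsampling filters.** Suppose that upsampling is $f\mapsto\sum_v\phi(\cdot-2v)f(v)$ for a nonzero, finitely supported $\phi$. This includes bilinear, bicubic and truncated sinc interpolation. Write $\preceq$ for the positive semidefinite order.

**Proposition 1.** *For any such $\phi$ and any $J\ge1$, if $S\preceq K_J\preceq\lambda S$ for a stationary kernel $S$, then $\lambda\ge\big(\frac{d+1}{d-1}\big)^2$. If $h$ is the identity, $\sigma_b=0$ and $\beta=1$, then the least possible $\lambda$ is exactly $(\max m_J/\min m_J)^2$.*

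**Other weight variances.** Some assumption like the oddness of $d$ is needed. Suppose the four parity classes of taps have equal total variance, as with variances proportional to $(1,2,1)\otimes(1,2,1)$. Then each stage averages the kernel over all four sampling phases. This preserves stationarity, by the classical principle of phase randomization [11].

## 4. Bayesian Inference with a Stationary Kernel

In Theorems 1 and 2 we allow $\beta$ to depend on $J$, provided that $\beta\ge J^{-C_0}$ for a constant $C_0$ and all large $J$. By (9) below, this covers white noise and ReLU encoders with $O(J)$ layers.

**Denoising.** We observe $z$ on the window $t_0+\{0,\dots,N-1\}^2$ with independent $N(0,\sigma^2)$ noise, for a fixed $\sigma>0$. Errors are mean squared errors per pixel, averaged over $t_0$ uniform modulo $N$. Let $R_{\rm dip}$ be the error of the posterior mean under $K_J$. Let $R_{\rm stat}$ be the least error of a posterior mean computed under a centered stationary GP, whose kernel may depend on $J$ and $\sigma$.

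**Theorem 1.** *For the ReLU network,*
$$R_{\rm dip}=n^{q_{\rm dip}-1+o(1)},\qquad R_{\rm stat}=n^{q_{\rm stat}-1+o(1)},$$
*where $q_{\rm dip}$ is the unique solution of $q=\psi(3q/4)$ in $(0,1)$ and $q_{\rm stat}=1/(2-\psi(3/4))$. Moreover $q_{\rm dip}<q_{\rm stat}<4/7$.*

The number $3/4$ comes from the ReLU. A node has about $k$ children with probability of order $k^{-3/2}$, and this one event supplies cuts for both axes. The proof shows that the formula for $R_{\rm dip}$ also holds for each fixed $t_0$.

**Inpainting.** Let $V_J(t,r)$ be the variance of $z(t)$ given all pixels outside the hole $t+[-r,r]^2$. For a stationary GP the corresponding quantity does not depend on $t$.

**Theorem 2.** *For the ReLU network and fixed $r\ge3d$, uniformly in $t$,*
$$n^{-o(1)}\min\{m_J(t_1),m_J(t_2)\}^{3/2}\le V_J(t,r)\le n^{o(1)}\big(m_J(t_1)\,m_J(t_2)\big)^{3/4}.$$
*The ratio $\max_tV_J(t,r)/\min_tV_J(t,r)$ grows at least as a positive power of $n$. For $d=3$ it equals $n^{\delta+o(1)}$, where $\delta=\frac34\log_2\frac{1+\sqrt5}2=0.5206\ldots$*

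Any single reported variance is wrong at some position by at least the square root of this ratio.

That statement concerns extreme positions, and the next one concerns typical positions. Let $C_J=(K_J-1+\beta_J)/\beta_J$ be the correlation after the global brightness is removed. It lies in $[0,1]$ by Lemma 1. So does $V_J/\beta_J$, since $z(t)$ can be predicted by an average of many distant pixels. We will use the regularity condition
$$g(e)\ge\chi e-Ce^{3/2}\quad\text{on }[0,1],\text{ for some constant }C.\tag{5}$$

**Theorem 3.** *Let $\beta$ be bounded below. Take either the ReLU network, or any network with $1<\chi<2$ that satisfies (5). Let $t$ be uniform modulo $N$. There are integers $r_J$ and $r_J'$ such that each of*
$$V_J(t,r_J)/\beta_J\qquad\text{and}\qquad C_J\big(t,\,t+(r'_J,0)\big)$$
*converges in distribution to the uniform law on $\{0,1\}$.*

Consequently, any position-independent approximation of either quantity has mean absolute error at least $1/2-o(1)$. This is the largest possible lower bound, because the constant $1/2$ always has error at most $1/2$.

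## 5. Examples

**Three-by-three filters.** Stern's sequence is defined by $s(1)=1$, $s(2x)=s(x)$ and $s(2x+1)=s(x)+s(x+1)$. For $d=3$, (3) gives $3^Jm_J(x)=s(2^J+x)$ for $0\le x<2^J$. At $J=3$ these values are
$$1,\ 4,\ 3,\ 5,\ 2,\ 5,\ 3,\ 4 .$$
Each stage replaces a neighboring pair $(x,y)$ by $(x,x+y)$ and $(x+y,y)$. This gives the classical fact that the minimum is $1$ and the maximum is the Fibonacci number $F_{J+2}$. For a linear decoder with five stages, the best constant in Proposition 1 is therefore $13^2=169$, whatever the upsampling filter.

**Non-linearities.** Take $\sigma_b=0$. For $h={\rm erf}$ we have $\kappa(\rho)=\arcsin(2\rho/3)/\arcsin(2/3)$ and $\chi\approx1.23$. For the ReLU with its Gaussian mean subtracted, an idealization of batch normalization, $\chi=\pi/(\pi-1)\approx1.47$. Both satisfy (5), so Theorem 3 applies.

**Size of the denoising gap.** For $d=3$, using $M_4/M_3$ in place of $2^\psi$ suggests that both exponents in Theorem 1 are near $0.57$ and differ by about $10^{-3}$. This is only an estimate. It indicates that the loss in uncertainty quantification is far larger than the loss in denoising.

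## 6. Conclusion

The stationary description of the deep image prior does not extend, even approximately, to deep decoders with nearest-neighbor upsampling and odd filters. For the ReLU it gives the wrong denoising exponent and misses a polynomial dependence of posterior variance on position. In this limit, an uncertainty map reflects the binary digits of the pixel coordinates. We have not determined the rates for non-linear networks with bilinear upsampling, with skip connections, or of finite width.

## Appendix

Positive constants $c,C$ may change from line to line. They never depend on $J$, on a level $j$, or on a position. In Sections B–E, $J$ is large. A family of positive random variables is *tight* if the variables and their reciprocals are uniformly bounded in probability. For a set $I$ of edges, write $m_J(I)=\sum_{x\in I}m_J(x)$.

### A. The weights

**Transfer matrices.** The definition of the weights gives
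$$m_{j+k}(x)=\sum_vm_j(v)\,\mathbb P(x=2^kv-S_k).\tag{6}$$
Identify a binary word $w$ of length $k$ with an integer in $[0,2^k)$. For $i,i'\in\mathcal I=\{1-a,\dots,a\}$ put
$$T_w(i,i')=\mathbb P(w+i=2^ki'-S_k).$$
The support of $S_k$ consists of all integers of modulus at most $a(2^k-1)$. So for $i\in\mathcal I$ this probability vanishes unless $i'\in\mathcal I$. Hence $T_w$ maps $(m_j(v+i))_{i\in\mathcal I}$ to $(m_{j+k}(2^kv+w+i))_{i\in\mathcal I}$, and $T_{ww'}=T_{w'}T_w$ for concatenated words.

Let $\|T_w\|$ be the sum of the entries, which equals $\sum_{i\in\mathcal I}m_k(w+i)$. If $2a\le w\le2^k-2a$, then all entries of $T_w$ lie in $[d^{-k},1]$. Call such a word *positive*, and fix one positive word $w_0$. For every word $w$,
$$\text{all entries of }T_{w_0ww_0}\text{ lie in }\big[c\|T_w\|,\ \|T_w\|\big].\tag{7}$$

**Lemma 3.**

(a) *We have $d^{-j}\le m_j\le(2/3)^j$ and $m_j(v\pm1)\le(j+1)\,m_j(v)$.*

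(b) *For fixed $i$ and $v$ uniform modulo $2^j$, $j\ge1$, the ratios $m_j(v+i)/m_j(v)$ and $m_j(v)/m_{j-1}(\lfloor v/2\rfloor)$ are tight.*

(c) *There are words $w_+,w_-$ of a common length $\ell$ with $T_{w_+}\ge2T_{w_-}>0$ entrywise.*

(d) *For $v$ uniform modulo $2^j$ and every $y>0$, $\mathbb P(y\le m_j(v)<2y)\le C/\sqrt j$.*

*Proof.* (a) The sum in (3) has $a$ or $a+1$ terms, which gives the first claim. The index sets for $x$ and $x+1$ are nested intervals that differ by one endpoint. So the largest ratio of neighboring weights increases by at most one per level.

(b) For $j\ge k$, the last $k$ digits of $v$ form a positive word with probability at least $1-4a2^{-k}$. In that case $m_j(v)$ and $m_j(v+1)$ are within a factor $d^k$ of each other. For $j<k$ this holds by (a). Products of such ratios give the first claim, and (3) then gives the second.

(c) Let $D(x)=\sin(dx/2)/(d\sin(x/2))$. For $1\le k\le j$, the Fourier coefficient of $m_j$ on $\mathbb Z/2^j$ at frequency $2^{j-k}$ is $\prod_{i=1}^kD(2\pi2^{-i})$. No factor vanishes, since $d$ is odd, and the $i$-th factor is $1-O(4^{-i})$. So these $j$ coefficients have modulus at least $c$. Parseval's identity gives
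$$\max_{|w|=j}\|T_w\|\ge\max_vm_j(v)\ge\sum_{v\bmod2^j}m_j(v)^2\ge cj2^{-j}.$$
The average of $\|T_w\|$ over these words is $2a2^{-j}$. Take $j$ large, and apply (7) to a word of largest norm and a word of smallest norm.

(d) Split the digits of $v$ into $\lfloor j/\ell\rfloor$ blocks of length $\ell$ and a remainder. Call a block *special* if it equals $w_+$ or $w_-$. Condition on the set of special blocks, say $k$ of them, and on all other digits.

Changing one $w_-$ to $w_+$ at least doubles $m_j(v)$. The choices with $m_j(v)\in[y,2y)$ therefore form an antichain in $\{-,+\}^k$. By Sperner's theorem they have probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le C/\sqrt{k+1}$. Finally, $k\ge2^{-\ell}\lfloor j/\ell\rfloor$ except with probability $Ce^{-cj}$. ∎

**Proof of Lemma 2.** The sum $\sum_{|w|=j}\|T_w\|^\alpha$ is submultiplicative in $j$ and lies between $M_j(\alpha)$ and $2aM_j(\alpha)$. So the limit exists. Lemma 3(a) shows that $\psi$ is non-increasing and Lipschitz. The endpoint values are immediate.

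For (4), let $\nu_0$ be uniform on $\mathbb Z/2^j$ and let $\nu_1(v)=m_j(v)^\gamma/M_j(\gamma)$. Under $\nu_1$, given all other digits, a special block equals $w_+$ with probability at least $p=2^\gamma/(1+2^\gamma)>1/2$. Given the set of $k$ special blocks, the number equal to $w_+$ therefore dominates a ${\rm Binomial}(k,p)$ variable. Under $\nu_0$ it is ${\rm Binomial}(k,1/2)$.

Let $E$ be the event that $k\ge2^{-\ell}\lfloor j/\ell\rfloor$ and that at most a fraction $(p+1/2)/2$ of the special blocks equal $w_+$. By Hoeffding's inequality, $\nu_1(E)$ and $\nu_0(E^c)$ are at most $Ce^{-cj}$. Hölder's inequality on $E$ and on $E^c$ gives
$$\frac{M_j(\gamma q)}{M_j(\gamma)^q\,2^{j(1-q)}}=\sum_v\nu_1(v)^q\nu_0(v)^{1-q}\le\nu_1(E)^q+\nu_0(E^c)^{1-q}\le Ce^{-cj}.$$
Taking logarithms and dividing by $j$ proves (4). ∎

### B. Cuts and cells

Let $k=J-j$. The *shadow* of a level-$j$ edge $v$ is the interval $\Gamma_k(v)=[2^k(v-a),2^k(v+a)]$. If some level-$j$ node has $v$ in its first set, then $X_J$ meets $\Gamma_k(v)$, whatever the later offsets are. The same holds for $Y_J$. By (6),
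$$m_J(I)\le\sum_{v:\ \Gamma_k(v)\cap I\ne\emptyset}m_j(v).\tag{8}$$

For the ReLU, $g(e)=e-2c_0e^{3/2}+O(e^{5/2})$ with $c_0=\sqrt2/(3\pi)$, and $0<g(e)<e$ on $(0,1]$. In particular (5) holds. The difference $g(e)^{-1/2}-e^{-1/2}$ equals $c_0+O(\sqrt e)$ and lies between two positive constants. Summing it along an orbit gives, uniformly in $e\in(0,1]$,
$$g^k(e)^{-1/2}=e^{-1/2}+c_0k+O(\log(k+2)),\qquad g^k(e)\ge\frac e{(1+Ck)^2}.\tag{9}$$
Expanding $\kappa''(\rho)=1/(\pi\sqrt{1-\rho^2})$ shows that $p_k\asymp k^{-5/2}$ for even $k\ge2$, and that $p_k=0$ for odd $k\ge3$.

Put $e_j(v)=\mathbb P(v\in X_j)$. A node at level $j+k$ has a level-$j$ descendant whose first set contains $v$ with probability $g^k(e_j(v))$.

**Lemma 4.** *For the ReLU, $e_j(v)\ge c\beta m_j(v)$ for all $j$ and $v$. If $1\le\chi<2$ and (5) holds, then $e_j(v)/(\beta\chi^jm_j(v))$ is tight for $v$ uniform modulo $2^j$.*

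*Proof.* Concavity of $g$ and (5) give
$$\chi e\exp(-C\sqrt e)\le g(e)\le\chi e.\tag{10}$$
We have $e_0=\beta$ and $e_{j+1}(x)=d^{-1}\sum_{|2v-x|\le a}g(e_j(v))$. Comparison with (3) gives $e_j\le\beta\chi^jm_j$.

The recursion for $e_j(v)$ involves only level-$i$ edges $u$ with $v\in\Gamma_{j-i}(u)$. Let $\mu_i$ be the largest weight $m_i(u)$ among them. Applying the lower bound in (10) at each level gives
$$e_j(v)\ge\beta\chi^jm_j(v)\exp\Big(-C\sum_{i<j}\sqrt{\chi^i\mu_i}\Big).$$
For $\chi=1$ the sum is bounded, by Lemma 3(a). For uniform $v$ we have $\mathbb E\mu_i\le C2^{-i}$, so the sum has bounded expectation whenever $\chi<2$. ∎

**Lemma 5.** *For the ReLU, $1/2<\gamma<3/4$, and finite sets of edges $I,I'$,*
$$\mathbb P(X_J\text{ meets }I,\ Y_J\text{ meets }I')\le CJ\big(m_J(I)\,m_J(I')\big)^\gamma.$$
*Also $\mathbb P(X_J\text{ meets }I)\le m_J(I)^\gamma$, and likewise for $Y_J$.*

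*Proof.* Given the tree and its active leaves, $X_J$ and $Y_J$ are independent. The conditional probability that $X_J$ meets $I$ is at most $\min\{1,Zm_J(I)\}\le(Zm_J(I))^\gamma$. Since $\mathbb EZ\le1$, this gives the second claim. For the first it suffices to show $\mathbb EZ^{2\gamma}\le CJ$.

The von Bahr–Esseen inequality [2] states that $\mathbb E|\sum_iD_i|^p\le2\sum_i\mathbb E|D_i|^p$ for martingale differences $D_i$ and $1\le p\le2$. Take $p=2\gamma<3/2$, so that $\mathbb E\xi^p<\infty$. The generation sizes $Z_i$ of the tree form a martingale with mean one. One application of the inequality, given $Z_i$, yields $\mathbb E|Z_{i+1}-Z_i|^p\le2\,\mathbb E|\xi-1|^p$. A second application yields $\mathbb E|Z_J-1|^p\le CJ$. Finally, $Z\le Z_J$. ∎

For a set $B$ of pixels define
$$\Phi(B)=\mathbb E\sum_{\text{cells }Q\subset B}|Q|^2,$$
and put $I_k(v)=[2^k(v-3a),2^k(v+3a))$.

**Lemma 6.** *Take the ReLU with $\beta\ge J^{-C_0}$. Let $j<J$, $k=J-j$, and $m_j(v),m_j(v')\ge\theta>0$. Let $B=I_k(v)\times I_k(v')$, and call $2^k(v,v')+[0,2^k)^2$ its core.*

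(a) *With probability at least $\theta^{3/2}J^{-C}$, every cell that meets the core lies in $B$.*

(b) *If also $m_j(v),m_j(v')\le2\theta$, then $\Phi(B)\ge16^k\theta^{3/2}J^{-C}$.*

*Proof.* (a) Let $L=\lceil1/\theta\rceil$. The root has $\xi\in[4L,8L]$ children with probability at least $c\theta^{3/2}$. Condition on such a value of $\xi$, and form four disjoint groups of $L$ children. Assign one target to each group: the level-$j$ edges $v\pm2a$ on the first axis, and $v'\pm2a$ on the second.

Each target $u$ has $m_j(u)\ge\theta J^{-C}$, by Lemma 3(a). By Lemma 4 and (9), a given child has a level-$j$ descendant containing its target with probability $g^{k-1}(e_j(u))\ge\theta J^{-C}$. So each group has such a child with probability at least $J^{-C}$.

The groups are independent, so all four succeed with probability at least $J^{-C_1}$, for some constant $C_1$. In that case each of the four shadows contains a cut. These cuts enclose the core in a rectangle contained in $B$.

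(b) Keep the same conditioning, and let $I$ be the projection of the core on the first axis. The root has at most $\xi$ active leaves in expectation. By (8) and Lemma 3(a), the expected size of $X_J\cap I$ is at most $\xi\,m_J(I)\le J^C$. The same holds on the second axis.

By Markov's inequality, for a large constant $C_2$, both counts are at most $J^{C_2}$ except with conditional probability $J^{-C_1}/2$. So with unconditional probability at least $\theta^{3/2}J^{-C}$, the $4^k$ pixels of the core are covered by at most $(J^{C_2}+1)^2$ cells, all inside $B$. One of these cells has at least $4^kJ^{-C}$ pixels. ∎

### C. Proof of Theorem 1

**The exponents.** Inequality (4) with $\gamma=1$ gives $\psi(3/4)<1/4$, so $q_{\rm stat}<4/7$. With $\gamma=3/4$ and $q=q_{\rm stat}$, the right side of (4) equals $q_{\rm stat}$. The function $q-\psi(3q/4)$ is thus continuous, strictly increasing, negative at $0$ and positive at $q_{\rm stat}$. Hence $q_{\rm dip}$ is well defined and smaller than $q_{\rm stat}$.

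**Reduction to traces.** Let $K$ be the covariance matrix of the window, in coordinates relative to $t_0$. Let $\bar K$ be its average over $t_0$, which is the restriction of a stationary kernel. Put
$$\mathcal N(K)={\rm tr}\,K(K+\sigma^2{\rm Id})^{-1}.$$
For a given $t_0$, the Bayes error is $\sigma^2\mathcal N(K)/n$.

The posterior mean under a stationary kernel is a linear map that does not depend on $t_0$. Its error is affine in $K$, so its average error equals its error under $\bar K$. Among all linear maps, this is minimized by the posterior mean under $\bar K$. Therefore $R_{\rm stat}=\sigma^2\mathcal N(\bar K)/n$.

**Upper bounds.** The function $x/(x+\sigma^2)$ is concave and at most $(x/\sigma^2)^q$ for $0<q\le1$. So for any orthonormal basis $\mathcal B$,
$$\mathcal N(K)\le\sum_{f\in\mathcal B}(f^\top Kf/\sigma^2)^q.\tag{11}$$
We use tensor products of the Haar bases on the two sides of the window. Fix $\gamma\in(1/2,3/4)$. For a Haar function $f$ whose support $I$ has length $N2^{-j}$, let $\omega(f)=2^{-j}m_J(I)^\gamma$. For the constant function let $\omega(f)=1$.

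If the support of a non-constant factor is not cut, then $f\otimes f'$ sums to zero on every cell. In all cases the sum over cells in (2) is at most $\|f\otimes f'\|_1^2$, which is the area of the support. Lemma 5 therefore gives
$$(f\otimes f')^\top K(f\otimes f')\le CJn\,\omega(f)\,\omega(f').\tag{12}$$

Each of the $2^j$ supports of length $N2^{-j}$ meets $O(1)$ level-$j$ shadows, and each residue modulo $2^j$ occurs $O(1)$ times in this way. By (8), summing over these supports gives
$$\sum_Im_J(I)^\alpha\le CM_j(\alpha),\qquad 0<\alpha\le1.\tag{13}$$
Combining (11)–(13),
$$\mathcal N(K)\le(CJn)^q\Big(1+C\sum_j2^{-jq}M_j(\gamma q)\Big)^2.$$
For $q>q_{\rm dip}$ the series converges once $\gamma$ is close to $3/4$. So $\mathcal N(K)\le n^{q_{\rm dip}+o(1)}$.

For $\bar K$, average (12) over the two independent coordinates of $t_0$. Every support is uniformly placed, so (13) bounds the average of $\omega(f)$ by $C4^{-j}M_j(\gamma)$. Hence
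$$\mathcal N(\bar K)\le(CJn)^q\Big(1+C\sum_j2^j\big(4^{-j}M_j(\gamma)\big)^q\Big)^2.$$
For $q>q_{\rm stat}$ this series converges once $\gamma$ is close to $3/4$. So $\mathcal N(\bar K)\le n^{q_{\rm stat}+o(1)}$.

**A criterion for lower bounds.** Suppose that $B_1,\dots,B_L$ are disjoint subsets of the window with $\Phi(B_i)\ge|B_i|>0$. For $f=\sum_ic_i\mathbf 1_{B_i}$, keep in (2) only the cells that lie inside some $B_i$. This gives
$$f^\top Kf\ge\sum_ic_i^2\,\Phi(B_i)\ge\|f\|_2^2 .$$
So $K$ has at least $L$ eigenvalues that are at least one, and $\mathcal N(K)\ge L/(1+\sigma^2)$. The same holds for $\bar K$, with $\Phi$ replaced by its average $\bar\Phi$ over translations.

**Lower bound for $\bar K$.** Fix $0<q<q_{\rm stat}$, and put $j=\lfloor qJ\rfloor$ and $k=J-j$. The weights $m_j$ fall into $O(J)$ classes of the form $[\theta,2\theta]$. One class therefore has $L$ residues with $L\theta^{3/4}\ge M_j(3/4)/(CJ)$.

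A uniformly translated square $B$ of side $(6a+1)2^k$ contains a box $I_k(v)\times I_k(v')$ with $(v,v')$ uniform modulo $2^j$. Both residues lie in our class with probability $(L2^{-j})^2$. Lemma 6(b) gives
$$\frac{\bar\Phi(B)}{|B|}\ge J^{-C}\,4^k\,\theta^{3/2}(L2^{-j})^2\ge J^{-C}\big(N4^{-j}M_j(3/4)\big)^2.$$
The right side tends to infinity because $q(2-\psi(3/4))<1$. The window contains at least $c4^j\ge cn^q$ disjoint squares of this size. Letting $q\uparrow q_{\rm stat}$ gives $\mathcal N(\bar K)\ge n^{q_{\rm stat}-o(1)}$.

**Lower bound for $K$.** Fix $0<q<q_{\rm dip}$. Then $\psi(3q/4)>q$, so
$$\sum_{|w|=l}\big(2^{-l}\|T_w\|^{3/4}\big)^q$$
grows exponentially in $l$. Take $l$ large and divide the words into $O(l)$ dyadic classes by norm. Keep the class with the largest contribution, and replace each of its words $w$ by $w_0ww_0$. By (7) we obtain a fixed set $\mathcal W$ of words of a common length $l'$, and a number $\theta_0\in(0,1]$, such that

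- all entries of $T_w$ are at least $\theta_0$ for $w\in\mathcal W$;
- $|\mathcal W|\,\lambda^q\ge1$, where $\lambda=2^{-l'}\theta_0^{3/4}$.

Fix $\eta\in(0,1)$, and let $i$ be the largest integer with $\lambda^i\ge N^{\eta-1}$. Put $j=il'\le(1-\eta)J$ and $k=J-j$. Concatenating $i$ words of $\mathcal W$ gives at least $\lambda^{-qi}\ge cN^{q(1-\eta)}$ residues $v$ with $m_j(v)\ge\theta_0^i$. A fraction at least $c/J$ of them have weights in one class $[\theta,2\theta]$ with $\theta\ge\theta_0^i$.

On each axis, all but $O(1)$ of these residues have a representative for which $I_k(v)$ lies in the side of the window. A constant fraction of those intervals are pairwise disjoint. Taking products gives at least $n^{q(1-\eta)}J^{-C}$ disjoint boxes $B$. By Lemma 6(b), each satisfies
$$\frac{\Phi(B)}{|B|}\ge J^{-C}\big(N2^{-j}\theta^{3/4}\big)^2\ge J^{-C}N^{2\eta}\ge1 .$$
Letting $q\uparrow q_{\rm dip}$ and $\eta\downarrow0$ gives $\mathcal N(K)\ge n^{q_{\rm dip}-o(1)}$, uniformly in $t_0$. ∎

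### D. Proof of Theorem 2

Since $z$ is Gaussian, $V_J(t,r)$ is the infimum of $f^\top K_Jf$ over finitely supported $f$ that equal one at $t$ and vanish elsewhere in the hole. By (2),
$$V_J(t,r)\ge\mathbb P(\text{the cell of }t\text{ lies in the hole}).\tag{14}$$
Apply Lemma 6(a) with $k=1$ and $(v,v')=\lfloor t/2\rfloor$. The core contains $t$, and $B$ lies in the hole because $r\ge3d$. By (3) and Lemma 3(a), $m_{J-1}(\lfloor x/2\rfloor)\ge m_J(x)J^{-C}$. This proves the lower bound.

For the upper bound, let $f$ take alternating values $\pm1$ at the corners of $t+[0,r+1]^2$, with $f(t)=1$. The sum over cells in (2) equals four if both sides of this square are cut, and zero otherwise. Lemmas 5 and 3(a) give
$$V_J(t,r)\le J^C\big(m_J(t_1)\,m_J(t_2)\big)^\gamma$$
for each fixed $\gamma\in(1/2,3/4)$. Since $m_J\ge d^{-J}$, letting $\gamma\uparrow3/4$ proves the upper bound.

The two bounds match when $t_1=t_2$. Therefore
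$$\frac{\max_tV_J(t,r)}{\min_tV_J(t,r)}=\Big(\frac{\max m_J}{\min m_J}\Big)^{3/2}n^{o(1)}.$$
By Lemma 3(c), $\max m_J/\min m_J\ge2^{\lfloor J/\ell\rfloor}$. For $d=3$ this ratio is $F_{J+2}$, by Section 5, which gives the stated value of $\delta$. ∎

### E. Proof of Theorem 3

**Saturation.** We first show that for each $\eta\in(0,1)$ there is a constant $A$ such that, for large $J$, all $0\le k\le J$ and all $e\in[0,1]$,
$$\chi^ke\ge A\beta_J\quad\Longrightarrow\quad g^k(e)\ge(1-\eta)\beta_J.\tag{15}$$

For the ReLU, (9) gives $\beta_J^{-1/2}\sim c_0J$. Under the hypothesis of (15) it also gives
$$g^k(e)^{-1/2}\le g^J(e)^{-1/2}\le\big(1+A^{-1/2}+o(1)\big)\beta_J^{-1/2},$$
which suffices.

For $\chi>1$, the increasing concave map $g$ has a unique fixed point $e_*\in(0,1]$, and $\beta_J\to e_*$. Put $e'=(1-\eta/2)e_*$, and suppose that $g^k(e)<e'$. Then all earlier iterates are below $e'$, and each step multiplies by at least $g(e')/e'>1$. So $\sum_{i<k}\sqrt{g^i(e)}\le C$, and (10) gives $\chi^ke\le C$. For large $A$ this contradicts the hypothesis of (15). Hence $g^k(e)\ge e'\ge(1-\eta)\beta_J$.

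**A threshold at each scale.** Let $\Lambda=\beta\chi^J/\beta_J$. In both cases $\Lambda\to\infty$ and $\Lambda2^{-J}\to0$. Let $x$ be uniform modulo $N$. For $0\le j\le J$ put
$$k=J-j,\qquad v=\lfloor x/2^k\rfloor,\qquad r=4a2^k,\qquad\zeta_j(x)=\Lambda\,m_j(v).$$
Let $I^-=[x-r,x]$ and $I^+=(x,x+r+1]$. For each value of $x$, define
$$P^\pm(x)=\mathbb P(X_J\text{ meets }I^\pm\mid Z>0).$$
The interval $I^\pm$ contains $\Gamma_k(v\pm2a)$. Together with a union bound and (8), this gives
$$\frac{g^k\big(e_j(v\pm2a)\big)}{\beta_J}\ \le\ P^\pm(x)\ \le\ \Lambda\sum_{|u-v|\le C}m_j(u).$$

By Lemma 3(b), the right side equals $\zeta_j$ times a tight factor. By Lemmas 3(b) and 4, so does $\chi^ke_j(v\pm2a)/\beta_J$. Now apply (15). For every $\eta>0$ there is $A'$ such that, outside a set of $x$ of probability $\eta$,
$$\zeta_j<1/A'\ \Rightarrow\ P^\pm\le\eta,\qquad\qquad\zeta_j>A'\ \Rightarrow\ P^\pm\ge1-\eta .$$
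By Lemma 3(d), the remaining range of $\zeta_j$ has probability $O(j^{-1/2})$ for fixed $A'$. So whenever $j=j(J)\to\infty$,
$$P^\pm(x)-\mathbf 1[\zeta_j(x)>1]\to0\quad\text{in probability}.\tag{16}$$

**Choosing the scale.** Let $F(j)=\mathbb P(\zeta_j>1)$. Choose $j_0\to\infty$ slowly enough that $j_0\le J$ and $\Lambda d^{-j_0}>1$. Then $F(j_0)=1$, while Markov's inequality gives $F(J)\le\Lambda2^{-J}\to0$.

The ratios $\zeta_{j+1}/\zeta_j$ are tight by Lemma 3(b). Lemma 3(d) then gives
$$\max_{j_0\le j<J}|F(j+1)-F(j)|\to0 .$$
So for any $p\in(0,1)$ we can choose $j=j(J)\ge j_0$ with $F(j)\to p$.

**The two limits.** By Lemma 1, $C_J(t,t+(r+1,0))=1-P^+(t_1)$. Taking $p=1/2$ and using (16) proves the claim about the correlation.

For the variance take $p=2^{-1/2}$. Inequality (14) and a union bound give a lower bound. Predicting $z(t)$ by $z(t+(r+1,0))$ or by $z(t+(0,r+1))$ gives an upper bound. Together,
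$$1-\sum_{i=1,2}\ \sum_\pm\big(1-P^\pm(t_i)\big)\ \le\ \frac{V_J(t,r)}{\beta_J}\ \le\ 2\min_{i=1,2}P^+(t_i).$$
By (16), the difference between $V_J(t,r)/\beta_J$ and $\mathbf 1[\zeta_j(t_1)>1,\ \zeta_j(t_2)>1]$ tends to zero in probability. The coordinates of $t$ are independent, so this event has probability $F(j)^2\to1/2$. ∎

### F. Proof of Proposition 1

Let $F_j(v,v')=\mathbb E[h(z(v))h(z(v'))]$ for $z\sim GP(0,K_j)$. Let $A_\phi$ denote convolution with $\phi$. For a kernel $F$ put
$$(\mathcal SF)(s,t)=\mathbb E_\tau\,F\big((s+\tau)/2,(t+\tau)/2\big),$$
where terms with non-integer arguments are zero. The kernel recursion is now
$$K_{j+1}=\sigma_b^2+\sigma_w^2A_\phi(\mathcal SF_j)A_\phi^\top .$$
The Fourier transform of $\phi$ is a nonzero trigonometric polynomial. So $A_\phi^\top$ maps the finitely supported functions onto a dense subset of $\ell^2(\mathbb Z^2)$.

**Local parts.** By induction, $K_j$ and $F_j$ are invariant under joint shifts by $2^j\mathbb Z^2$, and each splits uniquely into two parts. One part depends only on the residues of the two arguments modulo $2^j$. The other, marked ${\rm loc}$, vanishes when the arguments are far apart. If $f'$ is a distant translate of a finitely supported $f$ by an element of $2^j\mathbb Z^2$, then
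$$f^\top K_j^{\rm loc}f=\tfrac12(f-f')^\top K_j(f-f').$$
So passing to local parts preserves positive semidefiniteness and the order $\preceq$.

We claim that the local parts are nonzero. This holds for $K_0$. Suppose that $K_j^{\rm loc}(v,v)>0$, and let $v'$ be distant from $v$ and congruent to it. The correlation of $z(v)$ and $z(v')$ is less than one. It is nonnegative, because arbitrarily many pixels share it pairwise. The pair thus has a positive density, and
$$F_j^{\rm loc}(v,v)=\tfrac12\,\mathbb E\big(h(z(v))-h(z(v'))\big)^2>0 .$$
By the density statement above, $K_{j+1}^{\rm loc}=\sigma_w^2A_\phi(\mathcal SF_j^{\rm loc})A_\phi^\top$ is also nonzero.

**The bound.** If $S\preceq K_J\preceq\lambda S$ with $S$ stationary, then every translate $K'$ of $K_J$ satisfies $K'\preceq\lambda K_J$. Pass to local parts and use density again. Every translate $G'$ of the bounded operator $G=\mathcal SF_{J-1}^{\rm loc}$ then satisfies $G'\preceq\lambda G$.

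The average of $G(t,t)$ over a parity class of $t$ is a fixed positive multiple of the number of offsets $\tau$ in that class. These numbers range from $a^2$ to $(a+1)^2$. Hence $\lambda\ge(a+1)^2/a^2$, which is the first claim.

In the linear case, induction gives $K_J=A_{\tilde\phi}\,\Delta\,A_{\tilde\phi}^\top$ for a nonzero finite filter $\tilde\phi$, where $\Delta$ is diagonal with entries $m_J(t_1)m_J(t_2)$. The same density argument gives $\lambda\ge(\max m_J/\min m_J)^2$. The stationary kernel $S=(\min m_J)^2A_{\tilde\phi}A_{\tilde\phi}^\top$ attains this value. ∎
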